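# The value of dialogue in persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A speaker knows $n$ facts and has time to prove $k$ of them. We ask by what factor the listener's error under the best static persuasion rule can exceed his error $D>0$ under the best dynamic rule. Over all priors, the supremum of this factor is exactly $\binom nk$. If the facts are independent, the factor is at most $C_k\log^k(e/D)$, whatever the number of facts and their distributions. For $k\ge2$ the exponent cannot be lowered. For independent fair binary facts the exponent falls to $(k+1)/2$, and for each $k\ge3$ this bound is attained up to a constant depending on $k$. With independent facts and $k=1$, the supremum lies between 2 and 8.

**Keywords.** Persuasion rules, limited verification, dynamic communication, integrality gap, concentration of measure.

**JEL classification.** C61, D82, D83.

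## 1. Introduction

This paper measures what a listener can gain by questioning a speaker. The speaker knows $n$ facts, wants a request granted, and can prove only $k$ of the facts. Under a *static* rule she chooses which ones to prove. Under a *dynamic* rule she first describes all the facts, and the listener then selects at random the part of the description that she must prove. A tax authority that can examine three receipts faces this choice. It can publish the triples of receipts that earn a deduction, or it can take a full return and audit three entries.

Sher (2014) shows that the least error probability $D$ of a dynamic rule is the value of a linear program. The least error probability $S$ of a static rule is the value of the same program with integer constraints. He proves that $S=D$ under a condition called foresight, and gives an example with three fair binary facts in which $S/D=9/8$. We ask how much of the equality survives without foresight. The paper makes two contributions.

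1. We find the largest possible gain from dialogue. Over all priors, the supremum of $S/D$ is $\binom nk$.
2. We show that when the facts are independent and $k$ is fixed, the gain is at most a power of $\ell=\log(e/D)$, however large $n$ is. We find the best exponent for every $k$. We also find the best exponent for fair binary facts when $k\ne2$.

Table 1 collects the results, and the next two subsections discuss them.

| Facts | Upper bound on $S/D$ | Reached by examples |
|---|---|---|
| Arbitrary prior | $\binom nk$ | $(1-\varepsilon)\binom nk$ |
| Independent, $k\ge2$ | $C_k\,\ell^k$ | $c_k\,(\ell/\log\ell)^k$ |
| Independent fair binary, $k\ge3$ | $C_k\,\ell^{(k+1)/2}$ | $c_k\,\ell^{(k+1)/2}$ |
| Independent, $k=1$ | $8$ | $2-\varepsilon$ |

TABLE 1. The gain from dialogue. The positive constants $c_k$ and $C_k$ depend only on $k$, and $\varepsilon>0$ is arbitrary.

### 1.1 *The largest gain from dialogue*

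The upper bound $\binom nk$ follows from a simple rounding argument. The substance of Theorem 1 is that the bound is sharp. For $k\ge2$ it is sharp even with independent, uniformly distributed facts, provided each fact can take many values.

Earlier comparisons of the two kinds of rule are mainly qualitative. Glazer and Rubinstein (2004) show that a listener who can verify one of two aspects may need to randomize. Glazer and Rubinstein (2006) show that randomization is useless within static rules. Ayouni (2017) gives conditions for a strict gain from two-way communication, and Carroll and Egorov (2019) study when one verified dimension suffices for full learning. Hoefer, Manurangsi, and Psomas (2021) round a linear program to approximate the best static probability of a *correct* decision. Such guarantees do not control the ratio of errors.

### 1.2 *Independence and logarithmic bounds*

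With correlated facts, a dynamic rule can be nearly perfect while every static rule is nearly useless. Theorem 2 shows that for fixed $k$, independence rules this out. A static rule, using no more evidence, comes within a factor $C_k\ell^k$ of the dynamic optimum. Comparing with Theorem 1, one may say that independence replaces the number of facts by the logarithm of the inverse error. Theorems 3 and 4 sharpen the bound for fair binary facts and for $k=1$.

The closest technical work is in Boolean complexity. A static rule is a formula in disjunctive normal form, and a dynamic rule resembles a randomized certificate (Aaronson 2008) or a proof of proximity (Gur and Rothblum 2018). For fair binary facts, the formula compression theorem of Lovett, Wu, and Zhang (2021) can be used to obtain a bound $S/D\le C_k\ell^{O(k)}$. Our results identify the exponent and cover arbitrary product priors, for which the exponent turns out to be different.

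We borrow three devices. Lemma 1 is the familiar selection of a popular core, used for example by Alweiss et al. (2021). The balance between a threshold and a greedy cover in Theorem 3 is in the spirit of Peleg (2007). Example 1 uses the pairwise consistency test from verifiable secret sharing (Ben-Or, Goldwasser, and Wigderson 1988).

Section 2 sets out the model. Section 3 treats arbitrary priors, and Section 4 treats independent facts. Section 5 states what remains open. Proofs are in the Appendix.

## 2. Model

### 2.1 *Environment*

We use the $(k,n)$-verification environments of Sher (2014), with $1\le k<n$. The state space is $X=X_1\times\dots\times X_n$, where each $X_i$ is finite and has at least two elements. The prior $P$ has full support. The listener wants to accept on a set $A\subseteq X$ and to reject on $R=X\setminus A$. The speaker observes the state and always wants acceptance.

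A *fact* is a pair $(i,x_i)$. A *message* is a possibly empty set of at most $k$ facts with distinct indices. State $x$ *holds* message $m$ if every fact in $m$ is true at $x$. Write $\sigma(x)$ for the set of messages that $x$ holds, and $[m]$ for the set of states that hold $m$.

The facts are *independent* if $P$ is a product measure. They are *fair binary* if $P$ is uniform on $\{0,1\}^n$, so fair binary facts are always independent. No restriction is placed on $A$.

### 2.2 *Static and dynamic rules*

A static rule assigns an acceptance probability to each message, and the speaker sends the best message she holds. Some optimal static rule is deterministic (Glazer and Rubinstein 2006, Proposition 1). We therefore identify a static rule with a set of accepted messages. A state is accepted if it holds one of them. Let $S$ be the least error probability of such a rule.

A dynamic rule responds to a claim $z\in X$ by requesting $m\in\sigma(z)$ with probability $g(z,m)$, and by rejecting with the remaining probability. The speaker is accepted if she supplies the requested message. With her best claim, her acceptance probability at state $y$ is

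$$\alpha(y)=\max_{z\in X}\sum_{m\in\sigma(z)\cap\sigma(y)}g(z,m).$$

The error probability is $E|\mathbf 1_A-\alpha|$, and $D$ is its minimum over dynamic rules. A dynamic rule can imitate any deterministic static rule, so $D\le S$. By Theorems 1 and 2 of Sher (2014), $D$ and $S$ are the values of his Programs P0 and P1.

When $D>0$, we write $\ell=\log(e/D)\ge1$. Logarithms are natural.

## 3. Arbitrary priors

It costs nothing to give the static speaker extra time. For $k\le K<n$, let $S_K$ be the least static error when messages may contain $K$ facts. Thus $S_k=S$. Dynamic rules are still limited to $k$ facts.

**Theorem 1.** *Let $1\le k\le K<n$ and $\rho=\binom nk/\binom Kk$.*

*(i) In every environment, $S_K\le\rho D$.*

*(ii) For every $\varepsilon>0$, some environment has $D>0$ and $S_K\ge(1-\varepsilon)\rho D$. If $k\ge2$, its facts can be taken independent and uniform.*

In particular, $D=0$ implies $S=0$. Part (ii) rests on the following example.

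**Example 1.** Let $q\ge n$ be prime. The value of fact $i$ is a polynomial $f_i$ of degree at most $K$ over the field $\mathbb F_q$. Think of $f_i$ as a record, and of $f_i(j)$ as its cross-reference to record $j$. A state is *consistent* if $f_i(j)=f_j(i)$ for all $i,j\in\{1,\dots,n\}$. The reject states are a randomly chosen half of the consistent states.

If $k\ge2$, a speaker at an inconsistent state can prove her case with two records. Distinct consistent states share at most $K$ records. So a speaker who falsely claims a consistent state from another consistent state passes a random audit with probability at most $1/\rho$. A static rule is too coarse to follow the random division of the consistent states, and it errs on about half of them. ◊

## 4. Independent facts

### 4.1 *A bound that does not depend on the number of facts*

Under the uniform prior, consistent states in Example 1 are rare, so both errors are very small. The next theorem shows that with independent facts and fixed $k$, large gains can occur only in such cases.

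**Theorem 2.** *(i) For every $k$ there is $C_k$ such that every environment with independent facts and $D>0$ satisfies*

$$S\le C_k\,\ell^k D.$$

*(ii) For every $k\ge2$ there are $c_k>0$ and a sequence of environments with independent uniform facts such that $0<D\to0$ and $S\ge c_k(\ell/\log\ell)^kD$.*

The idea of part (i) is to split the listener's response to a claim into two parts. One is a *core* of at most $k$ facts that are requested together fairly often. The other is a remainder in which each fact is requested rarely. Because the facts are independent, the speaker's performance on the remainder is predictable. The static rule asks for the core and evaluates the remainder on an imaginary state drawn from the prior. The main difficulty is that the speaker can choose among arbitrarily many cores. We handle this by separating cores from remainders with a random division of the indices.

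**Corollary 1.** *Fix $k$. Along any sequence of environments with independent facts and $0<D\to0$, we have $\log S/\log D\to1$. Without independence, there is a sequence with $D\to0$ and $S\to1/2$.*

### 4.2 *Fair binary facts*

Example 1 needs facts with many possible values. When no value is rare, the bound improves.

**Theorem 3.** *(i) Suppose the facts are independent, every value of every fact has probability at least $\lambda>0$, and $D>0$. Then*

$$S\le C_{k,\lambda}\,\ell^{(k+1)/2}D,$$

*where $C_{k,\lambda}$ depends only on $k$ and $\lambda$.*

*(ii) For every $k\ge3$ there is $c_k>0$ such that, for all sufficiently large $n$, some environment with $n$ fair binary facts has $D>0$ and $S\ge c_k\,n^{(k+1)/2}D$.*

With $n$ fair binary facts and $D>0$, we have $S\ge2^{-n}$. Theorem 1 then gives $D\ge4^{-n}$, so $\ell\le3n$. Hence the two parts match. For fixed $k\ge3$, the largest gain from dialogue with $n$ fair binary facts has order exactly $n^{(k+1)/2}$, and the factor $\ell^{(k+1)/2}$ is attained up to a constant.

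The exponent comes from a trade-off. Suppose each audit is spread over $N$ messages. Accepting all such messages costs about $ND$. Alternatively, the listener can accept only a few of them. The proof shows that, in effect, only about $\ell^k$ messages are in play, so a typical one serves a fraction $N/\ell^k$ of the accept states. About $\ell^{k+1}/N$ messages, each costing about $D$, then serve all but a mass $D$ of those states. The two costs are equal at $N=\ell^{(k+1)/2}$. The next example makes both methods, and all others, this expensive.

**Example 2.** Let $k\ge3$, let $q$ be a large prime, and put $N=q^2$ and $h=\lfloor N/2\rfloor$. The state consists of a flag $b\in\{0,1\}$, vectors $z,v\in\{0,1\}^N$ and $w\in\{0,1\}^h$, and *grids* $G_1,\dots,G_{k-1}\subseteq\mathbb F_q^2$. Each grid is described by $N$ membership bits. All bits are independent and fair. A *row* is a horizontal line in $\mathbb F_q^2$, and $|z|$ is the number of ones in $z$.

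A state is *valid* if it meets four conditions.

- (V1) Either $z=0$ or $v=0$.
- (V2) Each grid is empty, a single point, or a line.
- (V3) If $b=0$, then $|z|\le1$.
- (V4) If $b=1$, then $w=0$ and each grid is a union of rows.

A valid state is *good* if $b=1$, $|z|\ge N/100$, and no grid is empty. At a good state each grid is therefore a single row. The accept states are the invalid states and the good states.

Invalidity can be proved with three facts. When the speaker claims a good state, the listener asks for a random one from $z$ and a random point from each row. The reject states that matter have $b=0$, a single one in $z$, and grids that cross each row once. Such a state rarely passes any particular audit. But a static rule must accept so many messages that a constant fraction of these states hold one. ◊

### 4.3 *A single verified fact*

Examples 1 and 2 both use short proofs that a state violates some relation among the facts. These proofs confine the listener's real problem to a set on which the facts are strongly correlated. A single fact cannot play this role, and for $k=1$ the logarithm disappears.

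**Theorem 4.** *If $k=1$ and the facts are independent, then $S\le8D$. The constant 8 cannot be replaced by any number below 2.*

By Theorem 1, the corresponding factor for correlated facts is $n$.

## 5. Conclusion

Without foresight, the value of dialogue depends on the joint distribution of the facts. Under correlation, dialogue can turn a hopeless problem into an easy one. Under independence and a fixed limit on evidence, it improves the error by at most a power of a logarithm.

We have not closed three gaps. The bounds in Theorem 2 have the same exponent but differ by a factor $(\log\ell)^k$. For fair binary facts and $k=2$, we prove the upper bound with exponent $3/2$ but no matching lower bound. Finally, we locate the best constant in Theorem 4 only within $[2,8]$.

## Appendix

**Preliminaries.** We use three published inequalities. Each concerns a product measure on a finite product space, with $s,t>0$.

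**(T)** (Talagrand 1995, Theorem 4.1.1.) Let $G$ and $H$ be sets. Suppose that for each $v\in G$ there are weights $w_i\ge0$ such that $\sum_iw_i^2\le s^2$ and $\sum_{i:v_i\ne v'_i}w_i\ge t$ for all $v'\in H$. Then $P(G)P(H)\le e^{-t^2/(4s^2)}$.

**(M)** (McDiarmid 1989.) If changing coordinate $i$ changes $F$ by at most $d_i$, and $\sum_id_i^2\le s^2$, then $P(F\le EF-t)\le e^{-2t^2/s^2}$.

**(ES)** (Efron–Stein; see Boucheron, Lugosi, and Massart 2013, Theorem 3.1.) If $y^{(i)}$ is $y$ with coordinate $i$ redrawn independently, then $\operatorname{Var}F\le\sum_iE\,(F(y)-F(y^{(i)}))_+^2$.

In the upper bounds, $\alpha$ is the acceptance probability of a fixed optimal dynamic rule $g$. For each state $x$ choose a best claim $z$. Set $\beta_x(m)=g(z,m)$ for $m\in\sigma(z)\cap\sigma(x)$, and $\beta_x(m)=0$ otherwise. Then $\beta_x$ is a measure on $\sigma(x)$ of total mass $\alpha(x)$. Any state can make the claim $z$, so

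$$\beta_x(\sigma(y))\le\alpha(y)\qquad\text{for all }x,y.\tag{1}$$

Let $A_1=\{x\in A:\alpha(x)\ge1/2\}$. Markov's inequality gives

$$P(A\setminus A_1)\le2D,\qquad P(R\cap\{\alpha\ge t\})\le D/t\quad(t>0).\tag{2}$$

For a measure $\beta$ on messages, write $|\beta|$ for its total mass and $\beta[c]=\beta(\{m:m\supseteq c\})$.

**Lemma 1.** *For every nonzero measure $\beta$ on messages and every $L\ge1$, there is a message $c$ such that $\beta[c]\ge L^{-k}|\beta|$ and $\beta[c\cup\{f\}]\le\beta[c]/L$ for every fact $f\notin c$.*

*Proof.* Choose $c$ to maximize $L^{|c|}\beta[c]$. Compare $c$ with the empty message and with $c\cup\{f\}$. If the latter is not a message, then $\beta[c\cup\{f\}]=0$. ◁

**Proof of Theorem 1.**

*Part (i).* A uniformly random set of $K$ indices contains the indices of a given message with probability at least $1/\rho$. So each $x$ has a set $m_x$ of $K$ true facts with $\beta_x(\{m:m\subseteq m_x\})\ge\alpha(x)/\rho$. By (1), every $y\in[m_x]$ has $\alpha(y)\ge\alpha(x)/\rho$.

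Draw $t$ uniformly from $(0,1)$, and accept $m_x$ for every $x$ with $\alpha(x)\ge t$. Each state $y$ is accepted with probability at least $\alpha(y)$ and at most $\rho\alpha(y)$. The expected error is therefore at most $\rho D$. ◁

*Part (ii).* Use Example 1, and let $U$ be the vector space of consistent states. Suppose $f,f'\in U$ agree on a set $J$ of $K+1$ facts. Then for every $i$ and every $j\in J$,

$$f_i(j)=f_j(i)=f'_j(i)=f'_i(j).$$

The degrees are at most $K$, so $f=f'$. Thus distinct consistent states agree on at most $K$ facts.

Now let $|J|\le K$, and put $p(t)=\prod_{j\in J}(t-j)$. The state with $f_i=p(i)\,p$ is consistent and vanishes on $J$. It is nonzero because $K<n$. So the projection of $U$ on $J$ has at most $|U|/q$ elements. With $T=\sum_{j\le K}\binom nj$, consistent states hold at most $T|U|/q$ messages of size at most $K$. Static rules therefore induce at most $2^{T|U|/q}$ acceptance patterns on $U$.

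Fix $\eta\in(0,1/2)$ and take $q\ge T/\eta^2$. Put each state of $U$ in $R$ independently with probability $1/2$, and let $A=X\setminus R$. By (M), a given pattern errs on fewer than $(1/2-\eta)|U|$ states of $U$ with probability at most $e^{-2\eta^2|U|}$. Since $2^{\eta^2|U|}e^{-2\eta^2|U|}<1$, we can fix $R$ so that every static rule errs on at least $(1/2-\eta)|U|$ states of $U$. Applying this to the rule that rejects everything gives $|R|\le(1/2+\eta)|U|$.

Consider the following dynamic rule. A claim in $R$ is rejected. A claim in $U\setminus R$ is met by a request for $k$ uniformly chosen facts. An inconsistent claim is met by a request for two conflicting records if $k\ge2$, and is rejected if $k=1$. Every state in $R$ is accepted with probability at most $1/\rho$.

If $k\ge2$, every state in $A$ is accepted for sure. Under the uniform prior on $X$,

$$S_K\ge\rho\,\frac{1-2\eta}{1+2\eta}\,D.\tag{3}$$

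For any $k$, we may instead mix the uniform priors on $U$ and $X$ with weights $1-\zeta$ and $\zeta$. Then

$$S_K\ge(1-\zeta)(1/2-\eta),\qquad D\le(1/2+\eta)/\rho+\zeta.\tag{4}$$

In both cases $S_K>0$, so $D>0$ by part (i). Taking $\eta$ and $\zeta$ small completes the proof. □

**Proof of Theorem 2.**

*Part (i).* By (2), we may assume that $A_1$ is nonempty. Set

$$L=72k\,4^{k+1}\ell,\qquad a=\tfrac12L^{-k},\qquad\tau=2^{-k-1}a,\qquad M=\lceil2^{k+1}\ell\rceil.$$

*Step 1: Cores.* For $x\in A_1$, apply Lemma 1 to $\beta_x$ and call the resulting message $c_x$. Restrict $\beta_x$ to the messages containing $c_x$, and scale the restriction down to mass exactly $a$. This gives a measure $\gamma_x\le\beta_x$. Each index outside $c_x$ appears in messages of total $\gamma_x$-mass at most $a/L$.

*Step 2: Dividing the indices.* For $W\subseteq\{1,\dots,n\}$, let $\gamma_x^W$ be the restriction of $\gamma_x$ to those messages whose facts with index in $W$ are exactly the facts of $c_x$. Say that $W$ *suits* $x$ if $|\gamma_x^W|\ge\tau$.

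For uniformly random $W$, each message survives this restriction with probability at least $2^{-k}$. Since $|\gamma_x^W|\le a$, the set $W$ suits $x$ with probability at least $2^{-k-1}$. So $M$ independent sets all fail to suit $x$ with probability at most $e^{-\ell}\le D$. Fix $W_1,\dots,W_M$ such that the states of $A_1$ suited by none of them have probability at most $D$.

*Step 3: Concentration.* Fix one of these sets $W$. Write a state as $(u,v)$, where $u$ lists the facts in $W$ and $v$ lists the others. Define

$$\varphi(u,v)=\max_{x\in A_1}\gamma_x^W(\sigma(u,v)).$$

By (1), $\varphi\le\alpha$. If $W$ suits $x$, then $\varphi(x)\ge\tau$.

Fix $u$ and $s\ge0$. Suppose $\varphi(u,v)\ge s+\tau/3$, and let $x$ attain the maximum. For $i\notin W$, let $w_i$ be the $\gamma_x^W$-mass of the messages in which index $i$ appears. Since $\gamma_x^W\ne0$, the indices of $c_x$ lie in $W$. Hence $w_i\le a/L$ and $\sum_iw_i\le ka$, which give $\sum_iw_i^2\le ka^2/L$. For every $v'$,

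$$\varphi(u,v')\ge\varphi(u,v)-\sum_{i:v_i\ne v'_i}w_i.$$

By (T), independent draws $v$ and $v'$ from the prior satisfy

$$P\big(\varphi(u,v)\ge s+\tau/3\ \text{ and }\ \varphi(u,v')\le s\big)\le\exp\Big(-\frac{\tau^2L}{36ka^2}\Big)=e^{-2\ell}.\tag{5}$$

This holds for each $u$, so it also holds when $u$ is drawn from the prior.

*Step 4: The static rule.* For each of the $M$ sets $W$, draw $v'$ from the prior on the indices outside $W$. Accept the message $c_x$ for every $x\in A_1$ such that

$$\gamma_x^W\big(\{m:\ v'\text{ holds }m\setminus c_x\}\big)\ge2\tau/3.$$

The rule accepts the union of these $M$ collections. A state $(u,v)$ holds a message in the collection for $W$ exactly when $\varphi(u,v')\ge2\tau/3$.

Every error is of one of four kinds. We bound the probability of each, averaging over the draws $v'$.

- The state is in $A\setminus A_1$, or it is in $A_1$ and no set suits it. This has probability at most $3D$.
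- Some $W$ suits the state, but the state is rejected. Then $\varphi(u,v)\ge\tau$ and $\varphi(u,v')<2\tau/3$. By (5), this has probability at most $Me^{-2\ell}$.
- The state is in $R$, has $\alpha<\tau/3$, and is accepted. Then for some $W$ we have $\varphi(u,v')\ge2\tau/3$ and $\varphi(u,v)<\tau/3$. By (5) with $v$ and $v'$ exchanged, this has probability at most $Me^{-2\ell}$.
- The state is in $R$ and has $\alpha\ge\tau/3$. By (2), this has probability at most $3D/\tau$.

Since $Me^{-2\ell}\le2^{k+2}D$, some realization of the rule has error at most

$$\big(3+2^{k+3}+3\cdot2^{k+2}L^k\big)D\le C_k\ell^kD.\qquad◁$$

*Part (ii).* In the proof of Theorem 1(ii), take the uniform prior, $K=k$, and $\eta=1/8$. By Bertrand's postulate we may take $q\le128T\le128(n+1)^k$. Inequality (3) gives $S\ge\frac12\binom nkD$, so $D\to0$ as $n\to\infty$. Also,

$$D\ge S\Big/\binom nk\ge q^{-(k+1)n}\Big/\binom nk.$$

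Thus $\ell=O(n\log n)$ and $\ell/\log\ell=O(n)$, with constants depending only on $k$. Since $\binom nk\ge(n/k)^k$, the claim follows. □

**Proof of Corollary 1.** The first statement follows from $D\le S\le C_k\ell^kD$. For the second, use (4) with $K=k$, $n\to\infty$, and $\eta,\zeta\to0$. Note that $S\le1/2$ always holds, because the listener can accept everything or reject everything. □

**Proof of Theorem 3.**

*Part (i).* Put $\theta=\ell^{-(k+1)/2}$ and $L=C_0\ell$. Choose $C_0\ge1$, depending only on $k$ and $\lambda$, so large that for all $\ell\ge1$,

$$\eta:=\exp\Big(-\frac{\lambda^{2k}L}{2k}\Big)\le\frac{L^{-k}e^{-\ell}}8.\tag{6}$$

Let $R_0=\{y\in R:\alpha(y)<\lambda^k\theta/2\}$ and $Q=1+64\lambda^{-k}\theta L^k$.

**Lemma 2.** *If $B\subseteq A_1$ and $P(B)>D$, then some message $m$ satisfies $P([m]\mid B)>0$ and*

$$P(R_0\cap[m])\le QD\,P([m]\mid B).$$

*Proof.* Let $\pi=E[\beta_x\mid x\in B]$, a measure of mass at least $1/2$. We split pieces off $\pi$ as long as the remaining mass is at least $1/4$. At stage $j$, apply Lemma 1 to the remaining measure to obtain $c_j$. Remove the restriction $\pi_j$ of that measure to the messages containing $c_j$. The masses $a_j=|\pi_j|$ satisfy

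$$a_j\ge L^{-k}/4,\qquad\sum_ja_j\ge1/4.$$

Let $b_j=P([c_j]\mid B)$. The measure $\beta_x$ gives weight to messages containing $c_j$ only if $x\in[c_j]$. Together with (1), this yields

$$a_j\le b_j,\qquad\pi_j(\sigma(y))\le b_j\,\alpha(y)\quad\text{for all }y.\tag{7}$$

Conditional on $y\in[c_j]$, the quantity $\pi_j(\sigma(y))$ has mean at least $\lambda^ka_j$. Changing a coordinate $i$ outside $c_j$ changes it by at most $d_i=\max_{t\in X_i}\pi_j[c_j\cup\{(i,t)\}]$. We have $d_i\le a_j/L$ and $\sum_id_i\le ka_j$. By (M), the set

$$E_j=\{y\in[c_j]:\pi_j(\sigma(y))<\lambda^ka_j/2\}$$

has probability at most $\eta$.

*Case 1: $a_j\ge\theta b_j$ for some $j$.* By (7), every $y\in[c_j]\setminus E_j$ has $\alpha(y)\ge\lambda^k\theta/2$. Hence $P(R_0\cap[c_j])\le\eta\le Db_j$, using (6) and $b_j\ge L^{-k}/4$. Take $m=c_j$.

*Case 2: $a_j<\theta b_j$ for all $j$.* Then $b_j>L^{-k}/(4\theta)$. By (6), $P(E_j\mid B)\le\eta e^\ell\le b_j/2$. Therefore

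$$\sum_m\pi(m)P([m]\mid B)=E[\pi(\sigma(y))\mid y\in B]\ge\sum_j\frac{\lambda^ka_j}2\cdot\frac{b_j}2\ge\frac{\lambda^k}{64\,\theta L^k}.$$

On the other hand, (1) gives

$$\sum_m\pi(m)P(R\cap[m])=E[\mathbf 1_R(y)\,\pi(\sigma(y))]\le E[\mathbf 1_R\,\alpha]\le D.$$

Comparing the two sums produces the required message. ◁

Start with $B=A_1$. While $P(B)>D$, accept the message supplied by Lemma 2 and delete its holders from $B$. The process ends because $X$ is finite.

Let $s_1,\dots,s_r$ be the successive values of $P([m]\mid B)$. Before the last step $P(B)>D$, so $\prod_{t<r}(1-s_t)>D$. Hence $\sum_ts_t\le\log(1/D)+1=\ell$. The accepted states in $R_0$ therefore have probability at most $Q\ell D$. By (2),

$$S\le3D+\frac{2D}{\lambda^k\theta}+Q\ell D.$$

Each of $1/\theta$, $\ell$, and $\theta\ell^{k+1}$ is at most $\ell^{(k+1)/2}$. This proves part (i). ◁

*Part (ii).* Use Example 2, which has $n_0=1+(k+1)N+h\le(k+2)q^2$ facts. States are equally likely, so we measure errors by counting states. Call $z$ *sparse* if $|z|<N/100$. By the entropy bound on binomial sums, at most $2^{N/10}$ vectors are sparse.

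*Step 1: A dynamic rule.* Every invalid state holds a message of at most three facts that no valid state holds. This is immediate for violations of (V1), (V3), and the condition on $w$. A violation of (V2) is shown by three noncollinear points of a grid, or by two of its points and a missing point on their line. A violation of the row condition in (V4) is shown by the flag, a point of the grid, and a missing point in the same row.

After an invalid claim, request such a message. After a good claim, request a uniformly chosen one from $z$ and, independently, a uniformly chosen point from each grid. Reject all other claims. All accept states are then accepted for sure.

A reject state can succeed only through a good claim, and only if $z\ne0$ and no grid is empty. In particular, it must have $v=0$.

If $b=1$, such a state has sparse $z$, has $w=0$, and has a row in each grid. There are at most $2^{N/10}q^{k-1}$ of these states.

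If $b=0$, then $|z|=1$. The acceptance probability is at most $(100/N)\prod_js(G_j)$, where $s(G)=1$ for a row and $s(G)=1/q$ otherwise. There are $q$ rows, $q^2$ other lines, and $q^2$ points, so $\sum_Gs(G)=3q$. Summing over $z$, $w$, and the grids, and adding the case $b=1$, gives

$$2^{n_0}D\le100\cdot2^h(3q)^{k-1}+2^{N/10}q^{k-1}\le101\cdot2^h(3q)^{k-1}.\tag{8}$$

*Step 2: The messages that a static rule can use.* Put $H=2^hN^k$. Take $q$ so large that $H<2^{N-k}$ and $H<2^{3N/4}-2^{N/10}$. We show that every static rule errs on at least $2^{-k-1}H$ states. It suffices to consider a rule that errs on fewer than $H$ states.

Call a message *useful* if it is accepted and some good state holds it. Let $m$ be useful, and let $x$ be such a state.

Suppose $m$ shows no point belonging to $G_j$. Starting from $x$, empty $G_j$ and assign arbitrary values to the coordinates of $z$ that $m$ does not mention. This gives at least $2^{N-k}>H$ reject states holding $m$, a contradiction.

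Suppose $m$ shows no one in $z$. Starting from $x$, set $z=0$ and assign arbitrary values to the coordinates of $v$ that $m$ does not mention. This gives the same contradiction.

Since $m$ has at most $k$ facts, it consists of exactly one fact $z_i=1$ and one fact $p_j\in G_j$ for each $j$.

*Step 3: Many useful messages are needed.* Say that a tuple $(i,G_1,\dots,G_{k-1})$ is *covered* if some useful message shows $z_i=1$ and points $p_j\in G_j$ for all $j$. Fix rows $G_1,\dots,G_{k-1}$, and let $I$ be the set of indices $i$ for which the tuple is covered.

Every good state with these rows and with $z$ vanishing on $I$ is rejected. If $|I|<N/4$, there are at least $2^{3N/4}-2^{N/10}>H$ such states. Hence $|I|\ge N/4$. So a uniform index, together with independent uniform rows, is covered with probability at least $1/4$.

*Step 4: From rows to other lines.* Suppose a set of points meets exactly $t$ rows, and select one of its points in each. Every selected point lies on $q$ lines that are not rows, and any two selected points share exactly one line. The number of non-row lines that meet the set is therefore at least

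$$tq-\binom t2\ge\frac{tq}2.$$

Thus a uniform non-row line meets the set with at least half the probability that a uniform row does.

When $i$ and the other grids are fixed, the tuple is covered exactly if $G_j$ meets a certain set of points. We can therefore replace the $k-1$ random rows by independent random non-row lines, one at a time, losing at most a factor 2 each time. It follows that at least a fraction $2^{-k-1}$ of the $N^k$ tuples with non-row lines are covered.

Each such tuple gives $2^h$ accepted reject states: take $b=0$, $v=0$, $z$ equal to the $i$th unit vector, and any $w$. Hence $2^{n_0}S\ge2^{-k-1}H$. So $S>0$, and $D>0$ by Theorem 1. With (8),

$$\frac SD\ge\frac{q^{k+1}}{101\cdot2^{k+1}3^{k-1}}.$$

*Step 5: General $n$.* For large $n$, choose a prime $q$ between $\frac12\sqrt{n/(k+2)}$ and $\sqrt{n/(k+2)}$. Add $n-n_0$ fair bits on which $A$ does not depend. This does not raise $D$. Nor does it lower $S$, because fixing the added bits at values that minimize a static rule's conditional error gives a static rule for the original environment. □

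**Proof of Theorem 4.** Call a fact *strong* if every state that holds it has $\alpha\ge1/2$. Let $B$ be the set of states that hold no strong fact. Our static rule accepts all strong facts. Outside $B$ it errs only at reject states, and there its error is at most $2|\mathbf 1_A-\alpha|$. We may therefore assume that $B$ is nonempty.

The set $B$ is a product set, so the facts remain independent conditional on $B$. All expectations below are conditional on $B$. Put $\psi=\min(2\alpha,1)$.

For $y\in B$, let $w_i=\beta_y(\{(i,y_i)\})$. Then $\sum_iw_i\le\alpha(y)$. By (1), $w_i<1/2$, since the fact $(i,y_i)$ is not strong. Again by (1), redrawing coordinate $i$ lowers $\alpha$ by at most $w_i$, so it lowers $\psi$ by at most $2w_i$.

The fall in $\psi$ is also at most $2\min(\alpha(y),1-\alpha(y))$. If $\alpha(y)\le1/2$, this holds because $\psi\ge0$. Otherwise the fall is at most $(1-2\alpha(y)+2w_i)_+\le2(1-\alpha(y))$. Multiplying the two bounds and applying (ES) gives

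$$\operatorname{Var}\psi\le4E[\alpha\min(\alpha,1-\alpha)].$$

With $r=E\psi$, it follows that

$$r(1-r)=\operatorname{Var}\psi+E[\psi(1-\psi)]\le E\,\kappa(\alpha),$$

where $\kappa(t)=2t$ for $t\le1/2$ and $\kappa(t)=4t(1-t)$ for $t>1/2$.

Let $\xi$ be an independent coin that equals 1 with probability $r$. When $\xi=1$, the rule also accepts the empty message. Its expected error on $B$ is

$$E|\mathbf 1_A-\xi|\le E|\mathbf 1_A-\psi|+2r(1-r)\le E\big[\,|\mathbf 1_A-\psi|+2\kappa(\alpha)\big].$$

The last integrand takes the following values.

| | $\alpha\le1/2$ | $\alpha>1/2$ |
|---|---|---|
| Reject state | $6\alpha$ | $1+8\alpha(1-\alpha)\le6\alpha$ |
| Accept state | $1+2\alpha\le4(1-\alpha)$ | $8\alpha(1-\alpha)\le8(1-\alpha)$ |

Each entry is at most $8|\mathbf 1_A-\alpha|$. Adding the errors outside $B$ gives $S\le8D$.

For the lower bound, take two independent facts, each uniform on $\{1,\dots,q\}$, and let $R$ be the diagonal. Reject diagonal claims, and after any other claim request each fact with probability $1/2$. This gives $D\le1/(2q)$.

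The states rejected by a static rule form a product set $B_1\times B_2$. With $t=|B_1\cap B_2|$, the number of errors is

$$(|B_1||B_2|-t)+(q-t)\ge t^2-2t+q\ge q-1.$$

Hence $S\ge(q-1)/q^2\ge2(1-1/q)D$, and $q$ can be arbitrarily large. □
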